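# From Edge Quantifiers to Covering Axioms in Ontology-Mediated Querying

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ontology-mediated query quantifies universally over ways of labelling the data. We determine how far this mechanism reaches on ABoxes. Consider a Boolean or unary query defined by universal quantifiers over sets of individuals and sets of edges, followed by an arbitrary first-order formula. If the query is preserved under homomorphisms, then it is equivalent to a union of conjunctive queries mediated by covering axioms. Behind this is a preservation theorem for finite structures: over signatures of arity at most two, an existential guarded second-order sentence is closed under inverse homomorphisms iff it is equivalent to a GMSNP sentence. We also show that it is decidable whether a GMSNP sentence, of any arity, is equivalent to an MMSNP sentence.

## 1 Introduction

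In an ontology-mediated query (OMQ), a predicate that does not occur in the data is in effect universally quantified. This is why the conjunctive query (CQ) $r(x,x)$ is equivalent to the instance query (IQ) $P\to\exists r.P$ [Zolin, 2007]. Feier, Lutz and Wolter [2018] determine which OMQs based on $\mathcal{ALCI}$ and unions of CQs (UCQs) can be turned into IQs in this way. They also show how to decide whether an MMSNP sentence defines a finite-domain constraint satisfaction problem (CSP).

These results compare the first two levels of a hierarchy identified by Bienvenu et al. [2014], in which GF is the equality-free guarded fragment:

| OMQ language | The complement corresponds to |
|---|---|
| ($\mathcal{ALCI}$, IQ) | finite-domain CSPs |
| ($\mathcal{ALC}$, UCQ) and ($\mathcal{ALCI}$, UCQ) | MMSNP, which labels elements |
| (GF, UCQ) | GMSNP, which also labels facts |

Two questions remain. First, on every level the labellings are only tested against a UCQ. Would arbitrary first-order (FO) tests, with negation, equality and quantifier alternation, define further queries that are preserved under homomorphisms? Second, can one decide whether a query from the third level belongs to the second?

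We answer the first question in the negative for ABoxes. The queries that are preserved under homomorphisms and definable by universal quantification over sets of individuals and edges are exactly those in (GF, UCQ). Covering axioms for concepts and roles even suffice as the ontology. The translation is computable when preservation is promised. The underlying theorem holds for input relations of any arity, as long as the *quantified* relations are guarded and at most binary.

We answer the second question positively, for all arities. Together with the results of Feier et al., this lets us decide to which levels of the hierarchy a query of the above kind belongs.

The closest earlier preservation theorems each treat one of the two sources of expressive power. Rossman [2008] admits arbitrary FO formulas but no second-order quantifiers. Feder and Vardi [2003] admit second-order quantifiers, but their theorems on fragments of SNP need a universal FO part. The two do not simply combine. Rossman's construction attaches new elements to all short tuples, and a labelling of the new elements can then encode unguarded relations on the old ones. For full guarded second-order logic, the definable CSPs have ω-categorical templates [Bodirsky et al., 2021], but they can be complete for any level of the polynomial hierarchy [Guzmán-Pro and Rydval, 2026].

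Like Feier et al., we pass to structures without short cycles. They use the sparse incomparability lemma of Feder and Vardi [1998], which controls labels of elements. To control labels of edges, we derive a counterpart from the girth Ramsey theorem of Reiher and Rödl [2023]. The scheme of choosing a structure, letting it be labelled and then modifying it goes back to Ajtai and Fagin [1990]. Locally acyclic structures have been used for other characterization theorems by Otto [2012]. Our decision procedure uses recolourings [Feder and Vardi, 1998; Bodirsky et al., 2018] and the decidability of containment and FO-rewritability for GMSNP [Barsukov et al., 2025].

The proofs are given in the appendix.

## 2 Preliminaries

Structures are finite and non-empty, over finite relational signatures without nullary symbols. We write $A\to B$ if there is a homomorphism from $A$ to $B$, and $A+B$ for disjoint union. A class is *closed under inverse homomorphisms* if it contains $A$ whenever it contains some $B$ with $A\to B$.

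Two distinct elements are *adjacent* if they occur in a common fact. This defines the *Gaifman graph*, to which edges and distances refer. A *cell* is a vertex or an edge.

An *edge expansion* of a structure adds unary relations, and binary relations that contain only adjacent pairs. An *∃MSO₂ sentence* has the form $\exists\bar X\varphi$, where $\varphi$ is an FO sentence and $\bar X$ ranges over edge expansions. *∀MSO₂ formulas* $\forall\bar X\varphi(\bar x)$ are defined dually. Over signatures of arity at most two, a guarded tuple has at most two distinct elements, so these are the existential and universal fragments of guarded second-order logic.

A *GMSNP sentence* has the form $\exists\bar X\forall\bar x\,\psi$, where $\psi$ is a conjunction of equality-free rules
$$\alpha_1\wedge\dots\wedge\alpha_n\to\beta_1\vee\dots\vee\beta_m .$$
The $\alpha_i$ are atoms and the $\beta_j$ are atoms over $\bar X$. Each $\beta_j$ has a single variable, or its variables occur together in some $\alpha_i$. (Unary heads can always be given guards, since isolated elements are irrelevant.) The sentence is *binary* if the $\bar X$ have arity at most two, and is in *MMSNP* if they are unary.

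GMSNP sentences are closed under inverse homomorphisms. Their quantified relations can be restricted to guarded tuples, so binary GMSNP is contained in ∃MSO₂. Containment and FO-definability of GMSNP sentences are decidable [Barsukov et al., 2025, Theorem 1.2].

Let Σ be a set of concept and role names. We view a Σ-ABox as a Σ-structure without isolated elements. Queries on Σ-ABoxes are Boolean or unary. A query is *preserved* if homomorphisms between ABoxes map answers to answers. An OMQ $(\mathcal T,\Sigma,q)$ returns the answers to $q$ that hold in all models of $\mathcal T$ and the ABox. A *covering TBox* consists of the axioms
$$\top\sqsubseteq A_1\sqcup\dots\sqcup A_m,\qquad r\sqsubseteq s_1\sqcup\dots\sqcup s_k,\qquad r^-\sqsubseteq s_1\sqcup\dots\sqcup s_k,$$
where $r$ ranges over the role names in Σ and the $A_i$ and $s_j$ are not in Σ.

**Example 1.** (1) The IQ from the introduction is the ∀MSO₂ formula $\forall P\,(P(x)\to\exists y\,(r(x,y)\wedge P(y)))$.

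(2) Edge quantifiers add expressive power. A *fan* is an $r$-path from $A$ to $B$ whose elements have a common $s$-predecessor, the *hub*. The absence of fans is expressed by
$$s(y,z)\wedge A(z)\to X(y,z),\qquad X(y,z)\wedge B(z)\to\bot,$$
$$X(y,z)\wedge r(z,z')\wedge s(y,z')\to X(y,z').$$
It is not expressible in MMSNP (Appendix C). This is a binary variant of an example of Bienvenu et al. [2014].

(3) Closure need not be visible in the syntax. The sentence "there are no loops, and some maximal triangle-free set of edges has a triangle-free complement" uses negation and alternation. It is nevertheless closed under inverse homomorphisms, because maximality can be dropped.

## 3 Characterizations

**Theorem 1.** *For a Boolean or unary query $Q$ on Σ-ABoxes, the following are equivalent:*

1. *$Q$ is preserved and definable in ∀MSO₂;*
2. *$Q$ is defined by an OMQ that consists of a covering TBox and a UCQ;*
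3. *$Q$ is defined by an OMQ from (GF, UCQ).*

We derive this from a statement about arbitrary ∃MSO₂ sentences Φ. Call a structure $A$ *robust* if every structure that maps to $A$ satisfies Φ. Call it *admissible* if it maps to a model of Φ.

**Theorem 2.** *For every ∃MSO₂ sentence Φ, over a signature of any arity, there is a binary GMSNP sentence Ψ such that*

1. *every robust structure satisfies Ψ, and*
2. *every model of Ψ is admissible.*

*Hence Φ is closed under inverse homomorphisms iff it is equivalent to a binary GMSNP sentence. There is an algorithm that computes such a sentence whenever its input Φ is closed under inverse homomorphisms.*

The restrictions to existential and to guarded quantifiers are both needed. Acyclicity of digraphs can be defined with one universal set quantifier, or with one unguarded existential binary relation. It is not in GMSNP: a long coloured directed path repeats a long segment, and so can be closed into a cycle with the same small patterns.

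The proof of Theorem 2 runs as follows. Suppose that all small labelled patterns of a structure $B$ occur in a robust structure $A$. Rossman's construction gives FO-indistinguishable structures $K$ and $L$ with $K\to A$ and $B\to L$. We build a locally tree-like system $H\to A$ of copies of $K$. Every witness for $H\models\Phi$ labels some copy of $K$ by a labelling pulled back from $A$. We want to exchange this copy for $L$, which would make $B$ admissible.

The difficulty is to give $L$ a *finite* environment that looks like the environment of $K$. Attaching a copy of $H$ to each edge of $L$ fails, because Φ may say that every vertex has exactly one red edge. We therefore first replace Φ with a sentence that tolerates gluing at vertices (Proposition 12). Only then do we treat edges (Proposition 13).

## 4 Deciding Rewritability

**Theorem 3.** *It is decidable whether a GMSNP sentence, of any arity, is equivalent to an MMSNP sentence. If it is, such a sentence can be computed. The problem is 2NExpTime-hard.*

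The proof labels elements by the small CQs that they satisfy. It shows that a sentence is equivalent to one in MMSNP iff some subset of these labels suffices for all models and has an FO-definable class of correct labellings.

**Theorem 4.** *Let Boolean or unary queries on Σ-ABoxes be given by ∀MSO₂ formulas, with the promise that they are preserved. Then the following are decidable:*

1. *containment and FO-definability;*
2. *definability in ($\mathcal{ALC}$, UCQ);*
3. *for unary queries, definability in ($\mathcal{ALCI}$, IQ).*

Without the promise, containment is undecidable already for FO, by Trakhtenbrot's theorem.

## 5 GMSNP and CSP

The CSP of a possibly infinite template is closed under inverse homomorphisms, so Theorem 2 applies to it.

**Corollary 5.** *Every CSP definable in ∃MSO₂ is the CSP of a reduct of a finitely bounded homogeneous structure. Given an ∃MSO₂ sentence that is promised to define a CSP, it is decidable whether this CSP has a finite template.*

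The first claim holds because CSPs in GMSNP have such templates [Bodirsky et al., 2020]. It places all CSPs in ∃MSO₂ within the scope of the Bodirsky–Pinsker dichotomy conjecture. For the second claim, apply Theorems 2 and 3 and then the test of Feier et al. [2018]. After Theorem 2, one can alternatively use the minimal finite factors of Guzmán-Pro [2024].

## 6 Conclusion

On ABoxes, (GF, UCQ) has a semantic characterization, and membership in the two levels below it is decidable. We have not proved Theorem 2 for guarded quantifiers of arity three or more. Our method would need a Ramsey theorem for facts that overlap in several elements, whereas the theorem that we use concerns linear hypergraphs. We have also not determined the exact complexity in Theorem 3.

# Appendix

## A Some Technical Preliminaries

### A.1 First-Order Tools

We write $A\equiv_q B$ if $A$ and $B$ agree on FO sentences of quantifier rank at most $q$. The *rank-$q$ type* of a structure with distinguished elements is its $\equiv_q$-class. There are finitely many such types, and every union of them is FO-definable. The *$r$-ball* of $z$ is the substructure induced on the elements at distance at most $r$ from $z$, with $z$ distinguished.

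By Gaifman's theorem [1982], every FO sentence is equivalent to a computable Boolean combination of *basic local sentences*. These have the form "there are $s$ elements at pairwise distance greater than $2r'$ whose $r'$-balls satisfy ψ". Given finitely many of them, we use the following terms.

- The *local type* of an element records which of the pairs $(r',\psi)$ it satisfies.
- The *Gaifman parameters* are positive numbers $r,t,m$. Here $r$ bounds all $r'$ and $t$ bounds all $s$. The local type of $z$ is determined by the rank-$m$ type of $z$ in any induced substructure containing its $r$-ball.
- A local type is *abundant* in $M$ if $t$ elements at pairwise distance greater than $2r$ have it. In that case $M$ satisfies each of the given sentences whose pair $(r',\psi)$ belongs to the type.

We often *glue pieces* to a structure $L$. A piece is a structure with zero, one or two distinguished elements. These are identified with elements of $L$, all its other elements are fresh, and we take the union of the facts.

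**Lemma 6.** *(a) The rank-$q$ type of the result is unchanged if a piece is replaced with one of the same rank-$q$ type. It is also unchanged if the number of pieces of one type at one place is changed from one value $\ge q$ to another.*

*(b) Suppose that every piece belongs to an element or a pair of $L$, and is glued there or nowhere. Suppose that a fixed rule determines the numbers and types of these pieces from the atomic type of the element or pair. Then the rank-$(2q+1)$ type of $L$ determines the rank-$q$ type of the result.*

*Proof.* Both parts are the usual composition of Ehrenfeucht–Fraïssé strategies. In (a), play each piece separately. In (b), answer a move in a piece by first playing the element or pair to which it belongs in the game on $L$, and then playing in the corresponding piece. The extra round covers facts about an element that come from a piece on a pair containing it. ∎

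Write $B\preceq_p A$ if every Boolean CQ with at most $p$ variables that holds in $B$ holds in $A$.

**Theorem 7** [Rossman, 2008, Section 5]. *For every signature and every $n$, one can compute $p$ with the following property. If $A\preceq_p B\preceq_p A$, then there are finite $A'\supseteq A$ and $B'\supseteq B$ that retract onto $A$ and $B$, respectively, and satisfy $A'\equiv_n B'$.*

Rossman bounds the quantifier rank of existential positive sentences. Our formulation follows because there are finitely many such sentences of each rank, up to equivalence.

### A.2 Sparse Systems of Copies

A *forest of copies* of a graph $F$ is a set of graphs isomorphic to $F$ that can be enumerated as $F_1,F_2,\dots$ so that the following holds. Each $F_j$ meets the union of the earlier copies in at most one vertex, or in two vertices that form an edge of $F_j$ and of some earlier copy.

**Theorem 8** [Reiher and Rödl, 2023, Theorem 1.7]. *For every graph $F$ and all $c,n$, there are a graph and a set $\mathcal F$ of induced copies of $F$ in it such that*

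1. *every $c$-colouring of the edges makes some member of $\mathcal F$ monochromatic, and*
2. *every set of at most $n$ members of $\mathcal F$ is contained in a forest of copies from $\mathcal F$.*

Let $K$ be a graph with at least three vertices. Let $\tau:K\to I$ be a map to a finite set that takes different values on adjacent vertices.

A *system of copies* of $K$ is a graph $H$ with a map $\pi:H\to I$ and a set of injective homomorphisms $f:K\to H$, the *copies*. We require that $\pi f=\tau$, that distinct copies have distinct vertex sets, and that $H$ is the union of the copies. Two vertices are *linked* if they lie in a common copy.

The system is *$g$-sparse*, for $g\ge1$, if the following holds for every copy $f$:

> If $S$ is a set of at most $g$ vertices outside $f$ that is connected under linking, then the vertices of $f$ linked to $S$ form a cell of $f$ or the empty set.

Taking a single vertex for $S$ shows that two copies meet in at most a cell of each. The system is $g$-sparse if the hypergraph of its copies has girth greater than $g+2$. For edgeless $K$ the converse also holds, as one sees from a shortest cycle.

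Given a colouring of the cells of $H$, a copy $f$ is *canonical* if the colour of $f(e)$ depends only on $\tau(e)$.

The next lemma uses the random placement method of Nešetřil and Rödl [1978].

**Lemma 9.** *For all $K,\tau,c,g$ there is a $g$-sparse system such that*

1. *every $c$-colouring of the vertices has a copy that is canonical on vertices;*
2. *if $I=\{0,1\}$, then every linear order of $H$ has a copy in which all vertices with one τ-value precede all vertices with the other.*

*Proof.* Let $k=3|K|c^{|I|}$. For some $\varepsilon>0$ and all large $n$, there is a $k$-uniform hypergraph on $[n]$ with girth greater than $g+2$ and at least $n^{1+\varepsilon}$ edges [Erdős and Hajnal, 1966]. For each hyperedge $E$, independently choose a random injection $\iota:K\to E$. Take the copy $v\mapsto(\iota(v),\tau(v))$ in $[n]\times I$.

A cycle of copies projects to a closed walk without backtracking in the incidence graph of the hypergraph. So the copies also have girth greater than $g+2$.

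Fix a colouring of $[n]\times I$. Each $E$ contains $|K|$ points with the same $I$-tuple of colours, so some ι gives a canonical copy.

Now fix an order of $[n]\times\{0,1\}$. Take the shortest initial segment that contains $|K|$ points of $E\times\{0\}$ or $|K|$ points of $E\times\{1\}$. At least $2|K|$ points of the other set lie beyond it, so some ι is as required in Point 2.

Each colouring and each order therefore fails with probability at most $(1-k^{-|K|})^{n^{1+\varepsilon}}$. There are only $c^{n|I|}+(2n)!$ of them, so for large $n$ some choice works for all. ∎

**Lemma 10.** *Let $P$ be a $g$-sparse system of copies of $K$, and $H$ a $g$-sparse system of copies of $P$. Then the composed maps make $H$ a $g$-sparse system of copies of $K$.*

*Proof.* The composed maps have distinct images, since $|K|\ge3$ and two copies of $P$ share at most two vertices.

Fix copies $K\subseteq P\subseteq H$ and a set $S$ as in the definition. Every edge of $P$ lies in a $K$-copy of $P$. If both its ends are in $K$, it is therefore an edge of $K$. Two vertices of $P$ that are linked through another copy of $P$ form an edge of $P$. Finally, each component of $S\setminus P$ is linked to at most a cell of $P$.

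If $S\cap P=\emptyset$, the claim follows at once. Otherwise, every passage through a component of $S\setminus P$ can be replaced with an edge of $P$. Thus $S\cap P$ is connected within the system $P$, and is linked there to every vertex of $K$ to which $S$ is linked. Sparsity of $P$ gives the claim. ∎

**Lemma 11.** *For all $K,\tau,c,d,g$ there is a $g$-sparse system of copies of $K$ with the following property. Let its cells be coloured with $c$ colours, and let every cell mark at most $d$ of the copies containing it. Then some copy is canonical and unmarked.*

*Proof.* *Step 1: bipartite graphs.* Let $B$ be a graph with sides 0 and 1, with at least two edges and no isolated vertices. We construct a $g$-sparse system of side-preserving copies of $B$ in which every $c$-colouring of the edges has a monochromatic copy.

Let $F$ be the system that Lemma 9 gives for $B$, with side map $\pi_F$. Apply Theorem 8 to $F$ with $c^2$ colours and $n=g+3$. Obtain a graph $H_0$ and copies $f:F\to H_0$. Each $f$ has two disjoint *lifts*
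$$f_i(v)=(f(v),\ \pi_F(v)+i\bmod 2),\qquad i\in\{0,1\}.$$

The two lifts of all members of a forest of copies again form a forest of copies. Indeed, if $uv$ is an edge of a copy, then both $\{(u,0),(v,1)\}$ and $\{(u,1),(v,0)\}$ are edges of its lifts.

We claim that the lifts $f_0$ form a $g$-sparse system. A violation involves a copy $f_0$, a set $S$, and at most three vertices of $f_0$ that do not form a cell. It is witnessed by at most $g+3$ copies, and these lie in a forest of lifts. The members of that forest are the bags of a tree decomposition in which adjacent bags meet in at most a common cell. The bags that meet $S$ form a subtree avoiding $f_0$. Hence they meet $f_0$ only within one cell, a contradiction.

Given a colouring of the lifted edges, order $H_0$ linearly. Colour its edge $uv$, where $u<v$, by the pair of colours of $\{(u,0),(v,1)\}$ and $\{(u,1),(v,0)\}$. Absent edges get any colour. Some copy $f$ is monochromatic. By Lemma 9(2), it contains a copy of $B$ with one side preceding the other. The image of that copy under $f_0$ is monochromatic. Lemma 10 gives sparsity.

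*Step 2: one class of edges.* This is the amalgamation step of the partite construction [Nešetřil and Rödl, 1981]. Let $P$ be a graph with a map to $I$ as above, and let $B$ consist of its edges over a fixed pair $\{i,j\}\subseteq I$. If $B$ has fewer than two edges, keep $P$. Otherwise take the system from Step 1 and extend each copy of $B$ to a copy of $P$, using fresh vertices. Every colouring then has a copy of $P$ that is monochromatic over $\{i,j\}$.

To check sparsity at a copy $f$, consider a fresh vertex of $S$. It belongs to a single copy $f'\neq f$. Replace it with a vertex of the $B$-part of $f'$ that is not in $f$. After all replacements, the set is connected in the system of copies of $B$, and it is linked there to every vertex of $f$ to which $S$ was linked.

*Step 3: all cells, and marks.* Use $c(2d+1)$ colours. Start with $K+K$, apply Step 2 for each pair in turn, and finally apply Lemma 9(1). By Lemma 10, the result is a $g$-sparse system of copies of $K$. Each copy has a unique *twin*, the other half of its $K+K$. Descending through the construction, we find for every colouring a canonical copy of $K+K$.

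Whenever a cell $e$ marks a copy, draw an arc from $e$ to the corresponding cell of the twin. This digraph has no loops and has out-degree at most $d$, so it has a proper $(2d+1)$-colouring. Combine this with the given colouring. Both halves of a canonical copy of $K+K$ are then canonical and unmarked. ∎

## B Proofs for Section 3

Fix $\Phi=\exists\bar X\varphi$ over a signature σ. We assume that φ asserts that the binary $\bar X$ hold only of pairs adjacent in the σ-reduct. Every structure that maps to a robust structure is robust, and likewise for admissible structures.

### B.1 Gluing at Vertices

A *cactus* of a structure $K$ is built by adding copies of $K$ one at a time. Each new copy is disjoint from the previous ones, or has a single element identified with the same element of a previous copy.

**Proposition 12.** *There is an FO sentence $\varphi_1$ over a signature $\sigma_1\supseteq\sigma$ such that*

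1. *the σ-reduct of every model of $\varphi_1$ is admissible;*
2. *every robust structure with at least three elements has an edge expansion all of whose cacti satisfy $\varphi_1$.*

*Proof.* Let $r,t,m$ be Gaifman parameters for φ. Call a set of local types *safe* if all its members are abundant in a single model $M$ of φ. If $N$ realizes only types from this set, then $M+N$ and $M$ satisfy the same basic local sentences, so $M+N\models\varphi$. Let $\varphi_0$ say that the set of realized local types is safe, and let $q$ be its rank.

The signature $\sigma_1$ extends $\sigma\cup\bar X$ by a unary *label* for each rank-$q$ type of a $(\sigma\cup\bar X)$-structure with one distinguished element. Suppose that each element of $L$ has exactly one label. Form $L^+$ by forgetting the labels and gluing to each element a piece of the type given by its label.

By Lemma 6, there is an FO sentence $\varphi_1$ saying that $L$ is labelled in this way and that $L^+\models\varphi_0$. Point 1 follows.

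For Point 2, let $K$ be robust and put $R=2r$. For pointed structures, write $(P,v)\approx(P',v')$ if the $R$-balls have the same rank-$(m+1)$ type when distances from the centre are recorded by unary predicates. Let $d$ be $m+1$ times the number of ≈-classes over $\sigma\cup\bar X$.

Apply Lemma 11 to the edgeless graph on $K$, with τ the identity, $c=1$ and $g=2R$. Put the facts of $K$ on every copy. This gives a structure $H\to K$ whose copies form a hypergraph of girth greater than $2R+2$.

All disjoint unions of copies of $H$ satisfy Φ. In a witness for a large enough union, $t$ of the copies receive the same expansion. From now on $H$ denotes this expansion. Its set of local types is safe.

The *branch* of a copy $f$ at $v\in f$ is $(H,v)$ without the facts that contain both $v$ and an element outside $f$. By girth, the $R$-ball of $v$ consists of the $R$-balls of its branches, glued at $v$. Let $v$ mark $f$ if at most $m+1$ branches at $v$ are ≈-equivalent to the branch of $f$. Each element marks at most $d$ copies.

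Choose an unmarked copy, and from now on write $K$ for the substructure of $H$ induced on it. By Lemma 6(a):

> (i) For $v\in K$, the ≈-class of $(H,v)$ is unchanged if the branch of $K$ at $v$ is removed, or if further structures ≈-equivalent to this branch are glued at $v$.

By girth, the $R$-neighbourhood of $K$ consists of $K$ with a separate piece at each $v$. That piece is the $R$-ball of $v$ without the branch of $K$. By (i), it is ≈-equivalent to $(H,v)$.

Let $K[Q]$ be obtained by gluing to each $v\in K$ any piece $Q_v\approx(H,v)$. Apply Lemma 6(a) to the $R$-balls of the pieces, and to their truncations by the distance predicates. This gives:

> (ii) Every element of $K[Q]$ within distance $r$ of $K$ has a local type that is realized in $H$.
>
> (iii) $K[Q]$ without the piece $Q_v$, pointed at $v$, is ≈-equivalent to the branch of $K$ at $v$.

Label each $v\in K$ with the rank-$q$ type of $(H,v)$. This is the required expansion. Let $L$ be a cactus of it. By Lemma 6(a), we may form $L^+$ with the pieces $(H,v)$ themselves.

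For a copy $K'$ in $L$ and $v\in K'$, let $Q_{K',v}$ be the part of $L^+$ that hangs at $v$ away from $K'$. We show that $Q_{K',v}\approx(H,v)$, by induction on the number of cactus copies in this part. The part consists of $(H,v)$ and of one structure for each other copy $K''$ containing $v$, namely $K''$ with the pieces $Q_{K'',u}$ for $u\ne v$. By induction and (iii), each of these is equivalent to the branch of $K$ at $v$. Now (i) applies.

By (ii), all elements of $L^+$ within distance $r$ of $L$ have local types realized in $H$. Every other element has its $r$-ball inside a piece $H$. So $L^+\models\varphi_0$, and thus $L\models\varphi_1$. ∎

### B.2 Gluing at Edges

From now on, let $q\ge1$ bound the rank of $\varphi_1$. A *vertex label* is the rank-$q$ type of a $\sigma_1$-structure with one distinguished element. An *edge label* is the rank-$q$ type of a $\sigma_1$-structure with two distinct distinguished elements.

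A *labelling* of a σ-structure assigns one vertex label to each element and one edge label to each ordered adjacent pair, so that reversing a pair reverses its label. We regard labelled structures as edge expansions.

For a labelled structure $L$, form a $\sigma_1$-structure $L^*$ from its σ-reduct as follows:

- glue to each edge one piece of the type given by its label;
- glue to each element $q$ pieces of the type given by its label;
- for each element, add $q$ further such pieces disjointly.

By Lemma 6, there is an FO sentence $\varphi_2$ saying that $L$ is labelled and that $L^*\models\varphi_1$. By Proposition 12(1), the σ-reducts of the models of $\varphi_2$ are admissible.

**Proposition 13.** *Let $A$ be robust and let $K$ be a σ-structure with at least three elements. Let $\tau:K\to A$ be a homomorphism that maps edges to edges and is onto on cells. Then $A$ has a labelling χ such that $(K,\chi\circ\tau)\models\varphi_2$.*

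*Proof.* *Parameters.* For a structure $M$ and a set $E$ of its elements, let $M-E$ have domain $M\setminus E$. It has a relation for each relation of $M$ and each way of filling a proper subset of its argument places with elements of $E$. Its Gaifman graph is that of $M$ with $E$ deleted.

For each of the finitely many $\sigma_1$-structures on the domain of $K$, there is an FO sentence with the following property. For every $M$ that properly extends this structure, the sentence holds in $M-K$ iff $M\models\varphi_1$. Let $r,t,m$, with $t\ge q$, be Gaifman parameters for all these sentences together.

For an ordered edge $e$ of a $\sigma_1$-structure $M$, the *$e$-type* of $z\notin e$ is the rank-$m$ type of its $r$-ball in $M-e$. Let $d$ be $t$ times the number of possible $e$-types, let $c$ be the number of labels, and let $g=6r+2$.

*The host.* Apply Lemma 11 to τ and the Gaifman graph of $K$, and put the facts of $K$ on each copy. The resulting structure maps to $A$ by π, so it is robust. Let $H$ be its expansion from Proposition 12(2). Orient the edges of $H$ by π and a linear order of $A$.

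Sparsity has two consequences:

> (S1) A connected set of at most $g$ elements outside a copy is adjacent to at most a cell of that copy.
>
> (S2) If distinct copies $K',K''$ contain an edge $e$, then $K'\setminus e$ and $K''\setminus e$ have distance greater than $g$ in $H-e$.

For (S2), note that the two copies meet exactly in $e$. Suppose there is a path of length at most $g$, and take its part before the first vertex in $K''$. This part is linked to both ends of $e$ through $K'$, and also to a third vertex of $K''$. That contradicts sparsity.

*The copy.* Colour each cell of $H$ by its rank-$q$ type in $H$.

For an edge $e$, let $Z_e$ be the set of elements whose $r$-ball in $H-e$ is adjacent to both ends of $e$. A copy $K'$ containing $e$ *sees* an $e$-type if some $z\in Z_e$ of this type is within distance $r+1$ of $K'\setminus e$ in $H-e$. Let $e$ mark $K'$ if $K'$ sees an $e$-type that is seen by at most $t$ copies. Each edge marks at most $d$ copies.

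Choose a canonical unmarked copy and identify it with $K$. Its colours have the form $\chi\circ\tau$ for a labelling χ of $A$.

*Two structures.* Let $M_1$ be obtained from $H$, and let $M_2$ be obtained from $K$ with a piece $(H,e)$ glued to each edge $e$. In both cases, glue $t$ pieces $(H,v)$ to each $v\in K$ and add $t|K|$ disjoint copies of $H$.

Then $M_1$ is a cactus of $H$, so $M_1\models\varphi_1$. By Lemma 6(a), $M_2\equiv_q(K,\chi\circ\tau)^*$.

Every fact of $H$ on the domain of $K$ is a fact of $K$ or lies within a cell of $K$. Hence $M_1$ and $M_2$ induce the same structure on this domain. It remains to show that $M_1-K$ and $M_2-K$ satisfy the same basic local sentences.

Both are disjoint unions of structures $H-E$, where $E$ is $K$, a cell of $K$, or empty. The *anchor* of an element is the set of vertices of $K$ that are adjacent to its $r$-ball. Anchors are cells or empty. In $M_2$ this holds by construction. In $M_1$, a counterexample would give a connected set of at most $3r+1$ elements violating (S1). There are three kinds of elements.

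*(a) Elements whose anchor $E'$ has at most one vertex.* Such an element has the same $r$-ball in $H-E$ as in $H-E'$. Both structures contain $t$ separate copies of $H-E'$. So its local type is abundant in both.

*(b) Elements with anchor an edge $e$ that are far from $K\setminus e$.* Let $Z_e^0$ consist of the elements of $Z_e$ at distance greater than $r+1$ from $K\setminus e$ in $H-e$. They have the same $r$-balls in $H-e$ and $H-K$, and they are exactly the elements with anchor $e$ in $M_1$. Thus the disjoint union $Z$ of the sets $Z_e^0$ occurs in both structures, with the same local types.

Distances up to $2r$ between elements of $Z$ also agree. First consider a path of length at most $2r$ in $H-K$ from $Z_e^0$ to $Z_{e'}^0$. It extends to a connected set of at most $6r+1$ elements adjacent to all of $e\cup e'$. By (S1), $e=e'$, and the path exists in $H-e$.

Conversely, a path of length at most $2r$ in $H-e$ that starts in $Z_e^0$ avoids $K\setminus e$. Otherwise, a connected set of at most $4r+1$ elements outside $K$ would be adjacent to three vertices of $K$.

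*(c) Elements of $Z_e\setminus Z_e^0$ in the piece $(H,e)$ of $M_2$.* The copy $K$ sees the $e$-type of such an element. Since $K$ is unmarked, $t$ other copies see this type, at elements $z_1,\dots,z_t$. By (S2), these have pairwise distance greater than $g-2(r+1)\ge2r$. Their distance from $K\setminus e$ is greater than $g-(r+1)\ge r+1$. So they belong to $Z_e^0$, and by (b) the local type is abundant in both structures.

Now take a basic local sentence that is true in one of the two structures. If all its witnesses lie in $Z$, it holds in the other by (b). If not, one witness has a type that is abundant in the other, by (a) or (c). Hence $M_2\models\varphi_1$, and so $(K,\chi\circ\tau)\models\varphi_2$. ∎

### B.3 Proof of Theorem 2

Let $n$ be the rank of $\varphi_2$, and let $w\ge2$ bound the arities in σ. Take $p$ from Theorem 7 for $n+w$ and the signature of labelled structures.

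**Claim 1.** *Every robust $A$ has a labelling χ such that every labelled $B\preceq_p(A,\chi)$ has an admissible σ-reduct.*

*Proof of claim.* Suppose that each of the finitely many labellings χ has a counterexample $B_\chi$. Apply Theorem 7 to $(A,\chi)$ and $(A,\chi)+B_\chi$. In both resulting structures, delete in this order:

1. the unlabelled elements;
2. the σ-facts that contain two distinct elements not labelled in both directions;
3. the edge labels of pairs that are not adjacent in the remaining σ-reduct.

These operations are definable with rank at most $w$, and they leave the two original structures intact. What remains is labelled, because it maps to a labelled structure. We obtain labelled structures $K_\chi\equiv_n L_\chi$ such that $K_\chi$ retracts onto $(A,\chi)$ and $B_\chi\to L_\chi$. The retraction preserves edge labels, so it maps edges to edges.

Let $K$ be the disjoint union of three copies of the σ-reduct of each $K_\chi$. Let $\tau:K\to A$ combine the retractions. Proposition 13 gives a labelling χ with $(K,\chi\circ\tau)\models\varphi_2$. One summand of this structure is $K_\chi$ with its own labels. Replacing that summand with $L_\chi$ gives another model of $\varphi_2$. So the σ-reduct of $B_\chi$ is admissible, a contradiction. ∎

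Labellings distinguish edges from loops, which GMSNP cannot do. We remove this distinction next.

A *colouring* μ assigns a vertex label to each element. It also assigns an edge label to each pair $(a,b)$ whose members occupy two different places of some fact. We allow $a=b$, and impose no condition on reversal. Call $(A,\mu)$ *fine* if every coloured $(B,\nu)\preceq_p(A,\mu)$ has an admissible σ-reduct.

**Claim 2.** *Every robust $A$ has a fine colouring.*

*Proof of claim.* Let $A_N$ have domain $A\times[N]$ and all facts whose projection is a fact of $A$. It is robust, so it has a labelling χ as in Claim 1. For large $N$, Ramsey's theorem gives indices $i_1<\dots<i_p$ and a colouring μ of $A$ such that
$$\chi(a,i_k)=\mu(a),\qquad \chi\big((a,i_k),(b,i_l)\big)=\mu(a,b)\quad\text{for } k<l.$$

Let $(B,\nu)\preceq_p(A,\mu)$, and order $B$ linearly. Define a labelled structure $B^<$ by keeping the vertex labels, giving each adjacent pair $b<b'$ the label $\nu(b,b')$, and giving $(b',b)$ its reverse.

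Any elements $b_1<\dots<b_s$ with $s\le p$ induce a substructure of $(B,\nu)$ that has a homomorphism $h$ to $(A,\mu)$. Then $b_k\mapsto(h(b_k),i_k)$ is a homomorphism from the corresponding substructure of $B^<$ to $(A_N,\chi)$. Hence $B^<\preceq_p(A_N,\chi)$, and $B$ is admissible. ∎

Consider the condition "$(B,\nu)\preceq_p(A,\mu)$ for some fine $(A,\mu)$". There are finitely many CQs with at most $p$ variables. So the condition is a finite disjunction of conjunctions of negated CQs, and thus the negation of a UCQ $u$.

Let Ψ quantify a predicate $X_\lambda$ for each label λ, and let it have the following rules:

- $\top\to\bigvee_\lambda X_\lambda(x)$, over the vertex labels;
- $R(\bar x)\to\bigvee_\lambda X_\lambda(x_i,x_j)$, over the edge labels, for all $R\in\sigma$ and $i\ne j$;
- $u'\to\bot$, for each CQ $u'$ of $u$.

Surplus labels can be dropped without making $u$ true. So Ψ says that some colouring satisfies the condition. Point 1 of the theorem follows from Claim 2, and Point 2 from the definition of fineness.

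It remains to give the algorithm. The ranks of $\varphi_0,\varphi_1,\varphi_2$, the number of labels, and $p$ all have upper bounds computable from Φ. We can therefore list finitely many binary GMSNP sentences among which Ψ occurs, up to equivalence.

Enumerate all structures, and discard each candidate that disagrees with Φ on one of them. Stop when the remaining candidates are pairwise equivalent, which is decidable. If Φ is closed under inverse homomorphisms, then Ψ is never discarded and every candidate inequivalent to it eventually is. ∎

### B.4 Proof of Theorem 1

"2 ⇒ 3" holds because covering axioms are guarded. For "3 ⇒ 1", the complements of queries in (GF, UCQ) are definable by GMSNP formulas with free variables [Bienvenu et al., 2014]. Such queries are preserved, and on ABoxes they are in ∀MSO₂.

For "1 ⇒ 2", let $Q$ be unary and let $P$ be a fresh concept name. Given a $(\Sigma\cup\{P\})$-structure $B$, identify all elements of $P$ into one element $b$. Then forget $P$ and drop the isolated elements, obtaining $B^\flat$. Let $\mathcal C_Q$ contain $B$ unless $b$ occurs in $B^\flat$ and is an answer to $Q$ there.

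Since $Q$ is preserved, $\mathcal C_Q$ is closed under inverse homomorphisms. It is definable in ∃MSO₂, because $B^\flat$ is FO-interpretable in $B$ and each of its cells is the image of a cell of $B$.

Take Ψ and $u$ from the proof of Theorem 2. The first two groups of rules form a covering TBox $\mathcal T$. Every model of $\mathcal T$ and an ABox contains a colouring of that ABox, and every colouring is such a model.

An individual $a$ is an answer to $Q$ iff $u$ holds in all colourings of the ABox extended with $P(a)$. So we obtain the required UCQ from $u$ by replacing all variables in $P$-atoms with the answer variable and deleting these atoms. The Boolean case is the same without $P$. ∎

## C Proofs for Section 4

### C.1 Decidability in Theorem 3

Let Φ be a GMSNP sentence. Add a predicate $X^c$ for each quantified $X$. In this section, a *colouring* puts each guarded tuple of the appropriate length into $X$ or $X^c$, or both. Here a tuple is guarded if its entries are all equal or occur in one fact.

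Turn each rule into the Boolean CQ that consists of its body and its complemented head atoms. Then $A\models\Phi$ iff some colouring of $A$ satisfies none of these *forbidden* CQs. Let $k$ bound their number of variables.

A CQ $p(x)$ is *small* if it has at most $k$ quantified variables. It need not be connected, and $x$ need not occur in it. A *sort* is a set of small CQs that contains no forbidden CQ. Let Λ be the finite set of sorts.

Let $M$ be a colouring of $A$ and let $\chi:A\to\Lambda$. Form $M^\chi$ by gluing to each $a$ a fresh copy of each CQ in $\chi(a)$. Call $M$ *valid* for χ if, for every $a\in A$, the small CQs true of $a$ in $M^\chi$ are exactly those in $\chi(a)$. Let $\mathcal D$ be the class of all $(A,\chi)$ that have a valid colouring. It has the following properties.

**(D1)** *The reducts of the members of $\mathcal D$ are the models of Φ.* A valid colouring avoids the forbidden CQs. Conversely, if $M$ avoids them, let $\chi(a)$ consist of the small CQs true of $a$ in $M$. Then $M^\chi$ retracts onto $M$, so $M$ is valid.

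**(D2)** *$\mathcal D$ is closed under inverse sort-preserving homomorphisms, and is effectively definable in GMSNP.* Valid colourings pull back along such homomorphisms. A failure of validity is witnessed on at most $k+1$ elements, so it can be excluded by finitely many rules. When sorts are treated as input predicates, we ignore elements without a sort and reject structures in which an element has two.

**(D3)** *Valid colourings remain valid when glued at one element of the same sort. They also remain valid under disjoint union, provided that they have the same Boolean part.* The *Boolean part* of a sort is its set of CQs without $x$. It is the same for all elements of a member of $\mathcal D$.

To prove (D3), let $M_1$ and $M_2$ be glued at $v$, and consider a match of a small CQ at some $a\in M_1$. The portion of the match in $M_2^\chi$ is a small CQ true of $v$. It belongs to $\chi(v)$, so it can be moved into $M_1^\chi$. For disjoint unions, use the Boolean part in the same way.

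**Claim 3.** *Let $\mathcal D$ and $\mathcal D'$, with sorts Λ and Λ′, be constructed from equivalent sentences. Then there is a map $\rho:\Lambda\to\Lambda'$ such that $(A,\chi)\in\mathcal D$ implies $(A,\rho\chi)\in\mathcal D'$.*

*Proof of claim.* First fix $(A,\chi)\in\mathcal D$. By (D3), we may assume that $|A|\ge3$. Apply Lemma 11 to the edgeless graph on $A$, with $\tau=\chi$, $|\Lambda'|$ colours and large $g$. Put the facts and a valid colouring of $A$ on each copy.

Every match of a small CQ involves only a forest of copies. So the resulting structure is in $\mathcal D$ by (D3). By (D1), it has an assignment of sorts that belongs to $\mathcal D'$. A canonical copy and (D2) give a map ρ that works for $(A,\chi)$.

Now fix a Boolean part. If each of the finitely many maps ρ failed for some member of $\mathcal D$ with this Boolean part, then all of them would fail for the disjoint union of these members. Hence one map works for the whole Boolean part. Different Boolean parts use disjoint sets of sorts, so these maps can be combined. ∎

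For $\Lambda_0\subseteq\Lambda$, let $\mathcal D[\Lambda_0]$ consist of the members of $\mathcal D$ that use only sorts from $\Lambda_0$.

**Claim 4.** *Φ is equivalent to an MMSNP sentence iff there is a $\Lambda_0$ such that*

1. *every model of Φ has an expansion in $\mathcal D[\Lambda_0]$, and*
2. *$\mathcal D[\Lambda_0]$ is FO-definable.*

*Proof of claim.* "If". By (D2) and the homomorphism preservation theorem [Rossman, 2008], $\mathcal D[\Lambda_0]$ is defined by the negation of a UCQ. Quantifying the sorts gives an MMSNP sentence, which is equivalent to Φ by Point 1 and (D1).

"Only if". Construct $\mathcal D'$ from the MMSNP sentence. Its colours are unary, so a valid colouring, if there is one, can be read off the sorts. Hence $\mathcal D'$ is FO-definable.

Claim 3 gives maps $\rho:\Lambda\to\Lambda'$ and $\rho':\Lambda'\to\Lambda$. Some power $\eta=(\rho'\rho)^j$ with $j\ge1$ is idempotent. Let $\Lambda_0=\eta(\Lambda)$. Point 1 holds because η maps $\mathcal D$ into $\mathcal D[\Lambda_0]$.

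If χ takes its values in $\Lambda_0$, then $\eta\chi=\chi$. Therefore $(A,\chi)\in\mathcal D$ iff $(A,\rho\chi)\in\mathcal D'$. This gives Point 2. ∎

By (D2), Point 1 is a containment between GMSNP sentences, and Point 2 is FO-definability of a GMSNP sentence. Both are decidable, and there are finitely many $\Lambda_0$. In the positive case, we find an equivalent MMSNP sentence by enumeration and equivalence tests.

### C.2 Hardness in Theorem 3

We first show that the sentence ψ from Example 1(2) is not equivalent to an MMSNP sentence. Suppose that it is, and that the rules have at most $k$ variables.

Let $K$ consist of a hub with $s$-edges to all elements of two disjoint $r$-paths. Each path has $k+3$ elements. The first path starts in $A$, and the second ends in $B$. Let τ give separate values to the hub, the $A$-element and the $B$-element, and one common value to all other elements.

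Apply Lemma 11 to the edgeless graph on $K$, with enough colours, and put the facts of $K$ on each copy. The copies have girth greater than three, so a fan would lie within one copy. Hence there is no fan, and the MMSNP sentence has a witness on this structure. A canonical copy gives a witness on $K$ that factors through τ.

Colour a single fan with $k+3$ path elements in the same way. Any $k$ of its elements miss an inner element of the path, and so map to the coloured $K$. Thus the fan satisfies the sentence, a contradiction.

Containment of MMSNP sentences is 2NExpTime-hard [Bourhis and Lutz, 2016]. Given such sentences $\theta_1,\theta_2$ over a signature disjoint from that of ψ, let
$$\Phi=(\theta_1\wedge\psi)\vee\theta_2 .$$
This is a GMSNP sentence of polynomial size, since a disjunction can be expressed with two unary switch predicates of which one holds everywhere and the other nowhere.

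If $\theta_1$ implies $\theta_2$, then Φ is equivalent to $\theta_2$. Otherwise, take $A_0\models\theta_1\wedge\neg\theta_2$. For $B$ over the signature of ψ, we have $A_0+B\models\Phi$ iff $B\models\psi$.

Suppose that Φ were equivalent to an MMSNP sentence. Each of the finitely many colourings of $A_0$ would impose the negation of a UCQ on the colouring of $B$. A finite disjunction of such conditions is again the negation of a UCQ. So ψ would be in MMSNP, a contradiction. ∎

### C.3 Proof of Theorem 4

By Theorem 2, we can compute a GMSNP sentence for the class $\mathcal C_Q$ from Appendix B.4. We have $Q_1\subseteq Q_2$ iff $\mathcal C_{Q_2}\subseteq\mathcal C_{Q_1}$. Moreover, $Q$ is FO-definable iff $\mathcal C_Q$ is. This gives Point 1.

For Point 2, by Theorem 3 it suffices to show that $Q$ is in ($\mathcal{ALC}$, UCQ) iff $\mathcal C_Q$ is in MMSNP. The "if" direction is the translation from Appendix B.4, which now needs only the axiom $\top\sqsubseteq A_1\sqcup\dots\sqcup A_m$.

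For "only if", $Q$ is definable in monadic disjunctive Datalog [Bienvenu et al., 2014]. So there is a UCQ $q$ such that the answers to $Q$ are those that satisfy $q$ under every colouring of the individuals. We may assume that each variable of $q$ occurs in a Σ-atom. This settles the Boolean case.

In the unary case, $\mathcal C_Q$ is defined by asking for a colouring that is constant on $P$ and avoids the following CQs. Take a CQ of $q$ and a set of its variables that includes the answer variable. Replace each occurrence of these variables with a fresh variable in $P$.

For Point 3, every OMQ from ($\mathcal{ALCI}$, IQ) is definable in ($\mathcal{ALC}$, UCQ) [Bienvenu et al., 2014]. We therefore reject if the test from Point 2 fails. Otherwise we compute an equivalent OMQ with the single covering axiom above, with which all ABoxes are consistent. We then apply the test for IQ-rewritability in ($\mathcal{ALCI}$, UCQ) of Feier et al. [2018]. ∎

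## References

- M. Ajtai and R. Fagin. Reachability is harder for directed than for undirected finite graphs. *J. Symbolic Logic*, 1990.
- A. Barsukov, M. Pinsker and J. Rydval. Containment and FO-rewritability for guarded monotone strict NP. arXiv:2310.01254. Preliminary version in *ICALP*, 2025.
- M. Bienvenu, B. ten Cate, C. Lutz and F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS*, 2014.
- M. Bodirsky, S. Knäuer and S. Rudolph. Datalog-expressibility for monadic and guarded second-order logic. *ICALP*, 2021.
- M. Bodirsky, S. Knäuer and F. Starke. ASNP: a tame fragment of existential second-order logic. *CiE*, 2020.
- M. Bodirsky, F. Madelaine and A. Mottet. A universal-algebraic proof of the complexity dichotomy for monotone monadic SNP. *LICS*, 2018.
- P. Bourhis and C. Lutz. Containment in monadic disjunctive Datalog, MMSNP, and expressive description logics. *KR*, 2016.
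- P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.*, 1966.
- T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.*, 1998.
- T. Feder and M. Vardi. Homomorphism closed vs. existential positive. *LICS*, 2003.
- C. Feier, C. Lutz and F. Wolter. From conjunctive queries to instance queries in ontology-mediated querying. *IJCAI*, 2018. arXiv:2010.11848.
- H. Gaifman. On local and non-local properties. *Proc. Herbrand Symposium*, 1982.
- S. Guzmán-Pro. GMSNP and finite structures. arXiv:2406.13529, 2024.
- S. Guzmán-Pro and J. Rydval. The polynomial hierarchy and ω-categorical CSPs. arXiv:2604.24539, 2026.
- J. Nešetřil and V. Rödl. On a probabilistic graph-theoretical method. *Proc. AMS*, 1978.
- J. Nešetřil and V. Rödl. Simple proof of the existence of restricted Ramsey graphs by means of a partite construction. *Combinatorica*, 1981.
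- M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM*, 2012.
- C. Reiher and V. Rödl. The girth Ramsey theorem. arXiv:2308.15589, 2023.
- B. Rossman. Homomorphism preservation theorems. *J. ACM*, 2008.
- E. Zolin. Modal logic applied to query answering and the case for variable modalities. *DL*, 2007.
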